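# Global Synchronization, Thresholds and Frequency Encoding in Near-Critical Spiking NOD Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Networks of Spiking Nonlinear Opinion Dynamics (S-NOD) agents have been proposed as distributed spiking controllers, on the evidence of simulations. We analyze them in the limit of slow recovery with fixed adaptation per spike, for near-critical sensitivity and weak constant inputs. We treat signed undirected networks with a positive definite matrix and a nondegenerate leading eigenvector, and strongly connected cooperative directed networks with large self-weights. One planar system determines the behavior of all trajectories that start outside an arbitrarily small neighborhood of the neutral state. If the positive feedback exceeds an explicit bound, and the sensitivity and centrality-weighted input lie in explicit ranges, all these trajectories converge to one limit cycle on which the agents spike together. The sign of the weighted input selects the direction of the spikes, and the frequency is strictly increasing in its magnitude. For almost every connected undirected network, positive definiteness is also necessary: without it, the agents can lock permanently into opinions that weak inputs cannot reverse.

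## I. Introduction

A group that decides through local interactions must combine evidence spread over its members, and it must be able to abandon a decision when that evidence changes. Nonlinear Opinion Dynamics (NOD) [3], [4] explains the first ability near a pitchfork bifurcation. Opinions form along the leading right eigenvector of the network, and inputs are weighted by the leading left eigenvector. This description is local. With the strong positive feedback that makes decisions fast, $N$ weakly coupled agents can be trapped in any of $2^N$ sign patterns.

S-NOD [2] gives each agent a slow recovery variable that turns decisions into spikes. For one agent, Belaustegui, Franci and Leonard [1] studied the bifurcations that start spiking. They observed that the frequency increases with the input, left the proof open, and proposed extending the model to distributed control. Small networks synchronize in the simulations of [2], where the analysis of synchronization is listed as future work. We know of no convergence theorem for these networks. Each agent recovers separately, the coupling is not diffusive, and the gain multiplying it can change sign.

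Synchronization theorems exist for all-to-all pulse coupling [5] and for relaxation oscillators with threshold synapses [6]–[8]. A small-gain theorem gives unique rhythms for two systems that exchange events [9], and the frequency–current curve of a different single-neuron model is characterized in [10]. These results do not cover the S-NOD coupling or a choice between two spike directions. We borrow the eigenvector projection from [3], the rescaling of a degenerate point from [11], and the representation of a spike by finite-time blow-up from integrate-and-fire models [12]. A fast discharge followed by slow recovery also organizes the epidemic models of [13], [14].

Here, we prove that an S-NOD network acts as a single agent, globally in state space except near the neutral state. The results hold for a small recovery rate $\varepsilon$, with $\varepsilon k_s$ fixed, basal sensitivity within $O(\varepsilon)$ of critical, and inputs of order $\varepsilon^{3/2}$. Section II states the two classes of networks and derives a planar system, which Section III analyzes. Section IV proves the main result: when the planar system fires, the network forgets its initial state and converges to one collective spike limit cycle. Section V shows that, for almost every connected undirected network, this convergence requires a positive definite matrix. Section VI gives the collective threshold and proves monotone frequency encoding on an explicit range. For one agent, this answers the question of [1] in that regime and range.

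## II. Spiking Nonlinear Opinion Dynamics on a Network

The multi-agent model of [2] is

$$\dot z=-dz+\tanh\big(\mu\,(Az)+b\big),\qquad \mu=\mu_0-s+kz^2,\qquad \dot s=\varepsilon(-s+k_sz^4).\tag{1}$$

The vectors $z,s,b\in\mathbb R^N$ collect the opinions, recovery states and inputs. Products and functions of vectors act entrywise. The matrix $A=(a_{ij})$ holds the network weights, including self-weights, and $d,k,k_s,\varepsilon>0$. For $N=1$ this is the model of [1].

System (1) is invariant under $(z,b)\mapsto(-z,-b)$. The set $\Omega=[-1/d,1/d]^N\times[0,\infty)^N$ is forward invariant. Let $\Omega_r=\{(z,s)\in\Omega:|(z,s)|\ge r\}$.

**Assumption II.1.** $A$ has a simple real eigenvalue $\lambda$ with $k\lambda>d^3/3$, and all other eigenvalues have smaller real part. Its right and left eigenvectors satisfy $w_iv_i>0$ for all $i$.

The inequality on $k$ is the network form of the subcriticality condition in [1], [2]. We normalize so that $w^Tv=1$ and $(k\lambda-d^3/3)\,w^Tv^3=1$. Put $c_i=\lambda w_iv_i>0$ and $\mu_0^*=d/\lambda$.

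**Assumption II.2.** One of the following holds.

- (U) $A$ is symmetric and positive definite. Its edge weights may have either sign.
- (D) $A$ is nonnegative and irreducible, and $a_{ii}>\lambda/2$ for all $i$.

Case (U) needs no structural balance. Structurally balanced directed networks with the same self-weight condition reduce to (D) by changing the signs of some $z_i$.

We fix $\delta>0$ and let $\varepsilon\to0$ with

$$k_s=\delta/\varepsilon,\qquad \mu_0=\mu_0^*+\varepsilon m/\lambda,\qquad b=\varepsilon^{3/2}B,\tag{2}$$

where $(m,B)$ ranges over a compact set. Then $\dot s=-\varepsilon s+\delta z^4$, which also makes sense at $\varepsilon=0$. Define

$$\beta=w^TB,\qquad \gamma=\delta\,c^Tv^4=\frac{\varepsilon k_s\lambda}{(k\lambda-d^3/3)^2}\cdot\frac{w^Tv^5}{(w^Tv^3)^2}.\tag{3}$$

**Remark II.3.** The simulations in [1] have $\varepsilon k_s=1.1$ and $1.6$, so it is natural to fix this product. The window (2) then follows from the model. For $N=1$ and $A=a$, the Jacobian at an equilibrium has trace
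$$(1-d^2z^2)\,a\,(\mu_0+3kz^2-k_sz^4)-d-\varepsilon .$$
If $\mu_0\le\mu_0^*$, a zero trace forces $z^2\le3k/k_s$ and $\mu_0^*-\mu_0\le9k^2/(4k_s)$, and hence $b=O(\varepsilon^{3/2})$. Both Hopf bifurcations of [1] therefore lie in this window.

Let $L=-dI+\mu_0^*A$ and $Q=I-vw^T$. On the range of $Q$, the matrix $L$ is Hurwitz. There we use an inner product for which $\langle\eta,L\eta\rangle\le-\kappa_0|\eta|^2$ with $\kappa_0>0$.

For any scale $x>0$, write $z=xZ$, $s=x^2S$ and $\varepsilon=x^2\chi^2$. Then $\dot z=Lz+x^3G(Z,S,\chi,x)$. The function $G$ is smooth up to $x=0$ and involves $\chi,m,B$ only through $\chi^2m$ and $\chi^3B$. Moreover,

$$G(Z,S,\chi,0)=(\chi^2m/\lambda-S+kZ^2)(AZ)-\tfrac13(\mu_0^*AZ)^3+\chi^3B.\tag{4}$$

Take $x=\sqrt\varepsilon$, and put $X=w^TZ$, $\zeta=QZ$ and $Y=c^TS$. With primes denoting derivatives in slow time $\tau=\varepsilon t+\text{const}$,

$$X'=w^TG,\qquad \varepsilon\zeta'=L\zeta+\varepsilon QG,\qquad S'=-S+\delta Z^4.\tag{5}$$

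At $\varepsilon=0$ and $\zeta=0$, equations (4) and (5) give the closed planar system

$$X'=X(m+X^2-Y)+\beta,\qquad Y'=-Y+\gamma X^4.\tag{6}$$

Constants $C$ may change from line to line. They do not depend on $\varepsilon$ and are uniform on compact sets of $(m,B)$.

## III. Planar Firing from Increasing $\beta$

A network that recovers from a spike enters the scale of (6) from $Y=+\infty$. We study the corresponding solution. By symmetry, the proofs take $\beta\ge0$. The symbol $\partial$ denotes a derivative with respect to $m$ or $\beta$.

**Lemma III.1.** System (6) has exactly one solution for which $X$ and $Y-e^{-\tau}$ are bounded as $\tau\to-\infty$. It depends smoothly on $(m,\beta)$. Its parameter derivative is the only solution of the variational equation that is bounded as $\tau\to-\infty$. Moreover, $Y>0$ and $X=\beta\xi$, where $\xi>0$, $\xi=e^\tau+O(e^{2\tau})$ and $\partial\xi=O(e^{2\tau})$.

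*Proof.* Put $J=Y-e^{-\tau}$. The bounded solutions are those of
$$J=\gamma\int_{-\infty}^\tau e^{\theta-\tau}X^4\,d\theta,\qquad X=\mathcal K\big[\beta+X(m+X^2-J)\big],$$
where $\mathcal Kf(\tau)=\int_{-\infty}^\tau\exp(e^{-\tau}-e^{-\theta})f(\theta)\,d\theta$. We have
$$\mathcal K1=\int_0^\infty\frac{e^{-y}}{y+e^{-\tau}}\,dy=e^\tau+O(e^{2\tau}).$$
Substituting for $J$ thus gives a smooth contraction on any given ball of bounded continuous functions on $(-\infty,\tau_0]$, once $\tau_0$ is sufficiently negative. The same argument applies to the variational equation. The estimates follow from $\xi=\mathcal K[1+\xi(m+X^2-J)]$. Positivity persists because $\xi'=1$ whenever $\xi=0$. ∎

Call this the *recovery solution*. We say that $(m,\beta)$ *rests* if it converges to a hyperbolic sink. For $\gamma<1/2$, we say that $(m,\beta)$ *fires* if $|X|\to\infty$ at a finite time $\Theta(m,\beta)$, with $\limsup Y/X^2<1/2$. Firing requires $\beta\ne0$.

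**Lemma III.2.** Let $\gamma<1/2$. The firing set is open, and $\Theta$ is $C^1$ on it. The time from a large level $|X|=X_2$ to blow-up is $O(X_2^{-2})$, and so are its parameter derivatives.

*Proof.* With $h=Y/X^2$ and $D=1-h+mX^{-2}+\beta X^{-3}$,

$$\frac{dh}{d\log X}=\frac{\gamma-hX^{-2}}{D}-2h,\qquad \frac{d\tau}{d\log X}=\frac1{X^2D}.\tag{7}$$

For large $X$ and $0\le h\le1/2$ we have $D\ge1/4$. The first right-hand side is nonnegative at $h=0$ and equals $2\gamma-1+O(X^{-2})$ at $h=1/2$. Its $h$-derivative is at most $4\gamma-2+O(X^{-2})$. Hence the strip $0\le h\le 1/2$ is strictly invariant, and $\partial h$ stays bounded. Integrating the second equation proves the claims. ∎

The equilibria of (6) solve $\beta=g(X):=\gamma X^5-X^3-mX$. Let $\gamma<1/2$ and $m>-1/(4\gamma)$. If $m<0$, let $X_f$ be the smallest positive zero of $g'$. If $m\ge0$, let $X_f=0$. Define
$$\beta^*(m)=g(X_f),\qquad \bar\beta=9(1-2\gamma)\gamma^{-3/2}.$$

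**Proposition III.3.** If $\gamma<1/2$, $m>-1/(4\gamma)$ and $\beta^*(m)<|\beta|<\bar\beta$, then $(m,\beta)$ fires.

*Proof.* The growth rate $\omega=X'/X$ satisfies

$$\omega'=(1-\omega)\frac\beta X+m-\omega+(2\omega+1)X^2-\gamma X^4.\tag{8}$$

We claim that, along the recovery solution,

$$\omega>\max\{0,\ \gamma X^2-\tfrac12\}.\tag{9}$$

Since $\log\xi-\tau\to0$, the mean value theorem gives times $\tau_n\to-\infty$ with $\omega(\tau_n)\to1$. Thus (9) holds at arbitrarily early times, and it suffices to check the boundary of the region it defines. Put $y=\gamma X^2$.

Suppose $y\le1/2$ and $\omega=0$. Then $X\omega'=\beta-g(X)$. The only possible positive local maximum of $g$ is at $X_f$. Also $g(0)=0$, and $g=-X(m+1/(4\gamma))<0$ at $y=1/2$. So $g\le\beta^*$ on this range, and $\omega'>0$.

Suppose $y\ge1/2$ and $\omega=y-1/2$. Then
$$(\omega-y)'=(\tfrac32-y)\frac\beta X+m+\tfrac12+\frac{1-2\gamma}{\gamma}y^2 .$$
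Using $m>-1/(4\gamma)$,
$$\gamma\sqrt y\,(\omega-y)'>(1-2\gamma)\sqrt y\,(y^2-\tfrac14)-\gamma^{3/2}\beta\,(y-\tfrac32).$$
The right side is clearly nonnegative for $y\le3/2$. For $y\ge3/2$, use $\beta<\bar\beta$ and $\sqrt y(y^2-1/4)\ge9(y-3/2)$. This last inequality holds because its left side is convex, with a tangent at $y=12/5$ that has slope above $9$ and is positive at $y=3/2$. This proves (9).

Hence $X$ increases. It cannot converge, because there is no equilibrium with $0\le X\le(2\gamma)^{-1/2}$, and beyond this level (9) bounds $\omega$ away from zero. By (9), $X$ blows up in finite time and $h\le1-\gamma+O(X^{-2})$. Finally, $\gamma-2h(1-h)<0$ on a neighborhood of $[1/2,1-\gamma]$, so (7) gives $\limsup h<1/2$. ∎

The same inequality (9) yields monotonicity.

**Proposition III.4.** Under the hypotheses of Proposition III.3, $\partial\Theta/\partial|\beta|<0$ and $\partial\Theta/\partial m<0$.

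*Proof.* Put $\Lambda=\log\xi$, so that $\Lambda'=\omega$. Substituting $X=\beta e^\Lambda$ turns (8) into $\omega'=F(\Lambda,\omega;m,\beta)$, where
$$\partial_mF=1,\qquad \partial_\beta F=\frac{2X^2}{\beta}(2\omega+1-2\gamma X^2).$$
Both are positive by (9).

Let $\phi=\partial\Lambda$ and $W=\omega\phi'-\omega'\phi$. Differentiation gives
$$W'=F_\omega W+\omega\,\partial F,\qquad F_\omega=-e^{-\Lambda}-1+2X^2 .$$
As $\tau\to-\infty$, we have $F_\omega=-e^{-\tau}+O(1)$. If $W$ were nonpositive at some time, it would therefore be negative at earlier times and grow doubly exponentially as $\tau\to-\infty$. By Lemma III.1 it grows at most exponentially. Hence $W>0$.

It follows that $\phi/\omega$ is strictly increasing. It tends to $0$ along the times $\tau_n$, so its limit at $\Theta$ is positive. The time at which $X$ reaches a fixed level has derivative $-(\phi+\partial\log\beta)/\omega$. Let that level tend to infinity. Since $\omega\to\infty$, Lemma III.2 gives $\partial\Theta=-\lim\phi/\omega<0$. ∎

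**Proposition III.5.** Let $\gamma<1/2$ and $-1/(4\gamma)<m<0$, and suppose that

$$8\gamma X_f^4+12\gamma X_f^6\le1.\tag{10}$$

Then $(m,\beta)$ rests whenever $|\beta|<\beta^*(m)$. Condition (10) holds if $m\ge-3/4$.

*Proof.* Put $\Delta=X_f-X$. At early times the recovery solution lies in the convex set
$$0\le X\le X_f,\qquad Y\ge0,\qquad Y\ge\gamma X_f^4-\Delta/(2X_f).$$
We show that this set is invariant. The edges $X=0$ and $Y=0$ are immediate. Since $X'=\beta-g(X)+XY'$, we have $X'<0$ on the edge $X=X_f$.

On the slanted edge, $\Delta\le2\gamma X_f^5$ and $Y'\ge\Delta(1-8\gamma X_f^4)/(2X_f)\ge0$. Also $\beta-g(X)<3X_f\Delta^2$, because $g''\ge-6X_f$ on $[0,X_f]$. Therefore
$$2X_fY'-X'>\tfrac12\Delta\,(1-8\gamma X_f^4-12\gamma X_f^6)\ge0 .$$

The solution is thus bounded forward in time. In this set the divergence is at most $m+3X_f^2-1=5\gamma X_f^4-1<0$. There is one equilibrium, with Jacobian determinant $g'>0$, so it is a hyperbolic sink. The Bendixson criterion and the Poincaré–Bendixson theorem give convergence to it.

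If $m\ge-3/4$, then $g'<0$ at $X^2=0.39$. So $X_f^2<0.39$, which implies (10). ∎

**Proposition III.6.** Let $\gamma>1/2$. There is a function $V(X,Y)$ on $Y\ge0$, smooth away from the origin and with compact sublevel sets, such that $V'\le-(X^2+1)(V-C)$ along (6).

*Proof.* With $U=X^2$,
$$(U,Y)'=U\mathcal L+(2mU+2\beta X,\,-Y),\qquad \mathcal L=(2U-2Y,\ \gamma U).$$
In polar coordinates $(\varrho,\vartheta)$ on the quadrant, the linear field $\mathcal L$ has angular speed $(\gamma U^2-2UY+2Y^2)/\varrho^2$. This is bounded away from zero because $\gamma>1/2$. So $V=\varrho e^{-n\vartheta}$ satisfies $\mathcal LV\le-V$ for large $n$. Its gradient in $(U,Y)$ is bounded, and $YV_Y=V-UV_U$ by homogeneity. Thus $V'\le-UV-V+C(U+1)$. ∎

## IV. Collective Spiking in the Network

Assumptions II.1 and II.2 and the scaling (2) hold throughout this section. The main result is Theorem IV.6. The preliminary results follow a trajectory through four stages: discharge, recovery, decision and ignition.

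Recall that a matrix $J$ has logarithmic norm at most $\ell$ if $D^+\|y\|\le\ell\|y\|$ along $\dot y=Jy$. In the next lemma the gains may be arbitrarily negative.

**Lemma IV.1.** There are $\sigma_0\in(0,\mu_0^*]$, $\nu>0$ and norms $\|\cdot\|_{j,\sigma}$, for $1\le j\le N$ and $0<\sigma\le\sigma_0$, with the following properties. They are uniformly equivalent to the Euclidean norm and Lipschitz in $\sigma$. For every diagonal $M\le\mu_0^*I-\sigma e_je_j^T$, the matrix $-dI+MA$ has logarithmic norm at most $-4\nu\sigma$.

*Proof.* In case (U), take $\|y\|^2=y^TAy$. Then
$$y^TA(-dI+MA)y\le-\mu_0^*\,y^TA(\lambda I-A)y-\sigma(Ay)_j^2 .$$
The matrix $A(\lambda I-A)$ is positive semidefinite with kernel $\mathbb Rv$, and $(Av)_j\ne0$. For $\sigma\le1$, the right side is therefore at most $-\sigma$ times a fixed positive definite form.

In case (D), let $v^\sigma$ be the Perron vector of $(\mu_0^*I-\sigma e_je_j^T)A$, normalized smoothly in $\sigma$. Its eigenvalue is $d-c_j\sigma+O(\sigma^2)$. Take $\|y\|=\max_i|y_i|/v_i^\sigma$. The logarithmic norm is
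$$\max_i\Big(-d+M_{ii}a_{ii}+|M_{ii}|\sum_{l\ne i}a_{il}v_l^\sigma/v_i^\sigma\Big).$$
Rows with $M_{ii}\ge0$ contribute at most $-c_j\sigma+O(\sigma^2)$. For small $\sigma$, rows with $M_{ii}<0$ contribute at most $-d$, because $2a_{ii}>\lambda$. ∎

The first stage shows that activity cannot circulate in the network forever.

**Proposition IV.2 (Discharge).** For each $r>0$ there is $\sigma_1\in(0,\sigma_0]$ with the following property. For each $\rho>0$ there is $T_1$ such that, for all small $\varepsilon\ge0$, every solution starting in $\Omega_r$ satisfies $|z|\le\rho$ and $\max_is_i\ge\sigma_1$ at some time $t\le T_1$.

*Proof.* We have $|\dot z_i|\le2$ and $(e^{\varepsilon t}s_i)^{\cdot}=\delta e^{\varepsilon t}z_i^4$. Hence $\max_is_i(1)\ge2\sigma_1$ for some $\sigma_1$ that depends only on $r$. For small $\varepsilon$, the maximum then stays above $\sigma_1$ on $[1,T_1]$.

If the claim fails, there are $\varepsilon_n\to0$ and solutions with $|z^n|>\rho$ on $[1,n]$. Along a subsequence, $z^n\to z$ locally uniformly, and
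$$s_i^n(t)\to s_i(t)=s_i(0)+\delta\int_0^tz_i^4,\qquad s_i(0)\in[0,\infty].$$
Let $I$ be the set of indices with $s_i(t)\to\infty$, and let $J$ be its complement. Barbalat's lemma gives $z_J\to0$.

There is $t_0$ such that, on each compact subinterval of $[t_0,\infty)$, the $n$th solution has $\mu_i\le-1$ for all $i\in I$ once $n$ is large. Consider such a solution and interval.

In case (U), put $y=A_{II}z_I$ and $V=z_I^Ty$. The term $y_i\tanh(\mu_i(Az)_i+b_i)$ can be positive only if $|y_i|\le C(|z_J|+|b|)$. Therefore $\dot V\le-2dV+C(|z_J|+|b|)$.

In case (D), put $V=\max_{i\in I}|z_i|/v_i$, and suppose $V\ge\max_{j\in J}|z_j|/v_j$. At a maximizing index, $\operatorname{sgn}(z_i)(Az)_i\ge(2a_{ii}-\lambda)v_iV\ge0$. Therefore $D^+V\le-dV+C|b|$.

In both cases, for $t\ge t'\ge t_0$,
$$|z_I(t)|\le Ce^{-d(t-t')}+C\sup_{[t',t]}(|z_J|+|b|)^{1/2}.$$
This passes to the limit with $b=0$ and gives $z_I\to0$. It contradicts $|z|\ge\rho$. ∎

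A hat denotes a *variation*: the derivative of a solution, at fixed time, along a bounded change of the initial state and of $(m,B)$.

**Proposition IV.3 (Recovery).** Given $\sigma_1\in(0,\sigma_0]$, there are $\rho,R>0$ with the following property. Suppose $|z(0)|\le\rho$ and $s_0:=\max_is_i(0)\ge\sigma_1$. Put
$$\sigma(t)=\min\{\sigma_1,s_0e^{-\varepsilon t}\},\qquad E(t)=\exp\Big(-\nu\int_0^t\sigma\Big),\qquad u=E+\varepsilon^{3/2}/\sigma .$$
For small $\varepsilon\ge0$, and as long as $\sigma(t)\ge R\varepsilon$, we have $|z|\le Cu$, $E\le e^{-2\varepsilon t}$ and

$$\int_{t'}^te^{\varepsilon\theta}u^4\,d\theta\le CE(t')+Ce^{\varepsilon t}\varepsilon^5\sigma(t)^{-4}\qquad(0\le t'\le t).\tag{11}$$

If $s_0$ is bounded, then also $|\hat z|\le Cu$ and $|\hat s|\le Ce^{-\varepsilon t}$.

*Proof.* Let $j$ attain $s_0$, so that $s_j(t)\ge\sigma(t)$. Use the norm $\|\cdot\|_{j,\sigma(t)}$. Its time dependence adds only $O(\varepsilon)$ to growth rates. Since $\tanh y=\theta y$ with $\theta\in(0,1]$,
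$$\dot z=(-dI+MA)z+O(\varepsilon|z|+|z|^3+\varepsilon^{3/2}),\qquad M_{ii}=\theta_i(\mu_0^*-s_i).$$
Lemma IV.1 gives
$$D^+\|z\|\le(-4\nu\sigma+C\varepsilon+C\|z\|^2)\|z\|+C\varepsilon^{3/2}.$$

Take $R\ge2/\nu$, so that $E\le e^{-2\varepsilon t}\le(\sigma/\sigma_1)^2$. Let $\bar u=C_0(\rho E+\varepsilon^{3/2}/\sigma)$, with $C_0$ large and independent of $\rho$ and $R$. Then
$$\bar u^2\le2C_0^2(\rho^2/\sigma_1+R^{-3})\sigma .$$
For small $\rho$ and large $R$, this gives $C(\varepsilon+\bar u^2)\le2\nu\sigma$. Also $\dot{\bar u}\ge-\nu\sigma\bar u$ and $\nu\sigma\bar u\ge C\varepsilon^{3/2}$. So $\bar u$ is a supersolution, and $\|z\|\le\bar u$.

Estimate (11) follows from $e^{\varepsilon t}E^4\le\sigma E/\sigma_1=-\dot E/(\nu\sigma_1)$ and the monotonicity of $\sigma$.

For variations, put $\Gamma(t)=1+\sup_{\theta\le t}e^{\varepsilon\theta}|\hat s(\theta)|$. The equation for $\hat z$ has the same form as above, with $\theta_i$ replaced by a value of $\tanh'$. Its remainder is
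$$O\big((\varepsilon+\bar u^2)|\hat z|+u|\hat s|+\varepsilon u+\varepsilon^{3/2}\big).$$
After decreasing $\rho$ and increasing $R$ if necessary, $D^+\|\hat z\|\le-2\nu\sigma\|\hat z\|+C\sigma u\Gamma$. Hence $\|\hat z\|\le Cu\Gamma$, and
$$\Gamma(t)\le C+C\int_0^te^{\varepsilon\theta}u^4\Gamma\,d\theta .$$
For bounded $s_0$ we have $e^{\varepsilon t}\le C/\sigma$, so the integral in (11) is bounded. Gronwall's inequality bounds $\Gamma$. ∎

Recovery erases the initial state, apart from a shift in time.

**Proposition IV.4 (Decision).** Let $\varepsilon\to0$ along a sequence on which $(m,B)$ converges, and take solutions as in Proposition IV.3. Put
$$y_0=c^Ts(\varepsilon^{-1/2}),\qquad \tau=\varepsilon t-\log(y_0/\varepsilon).$$
The following hold locally uniformly on the interval of existence of the limiting recovery solution.

1. $(X,Y)$ converges to the recovery solution, $S$ is bounded, and $|\zeta|\le\varepsilon(\kappa_0^{-1}|QG|+o(1))$.
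2. If $s_0$ is bounded, then $(\hat X,\hat S,\hat\zeta)$ is bounded. If, in addition, the variation of the initial state tends to zero and that of $(m,B)$ is fixed, then $(\hat X,\hat Y)$ converges to the corresponding parameter derivative of the recovery solution.

*Proof.* By (11), $y_0$ is comparable to $s_0$. At fixed $\tau$, the quantity $\sigma$ is therefore comparable to $\varepsilon e^{-\tau}$. So Proposition IV.3 applies for $\tau\le\tau_0$, where $\tau_0$ does not depend on $\varepsilon$. Using (11) with $t'=\varepsilon^{-1/2}$, we obtain
$$|Z|\le Ce^\tau+o(1),\qquad Y=e^{-\tau}(1+o(1))+O(e^{4\tau}).$$
Since $S\ge0$ and $c>0$, this also bounds $S$.

While $(Z,S)$ is bounded, variation of constants in (5) gives $\zeta=O(\varepsilon)$ after any fixed positive slow time. Then $G$ is uniformly Lipschitz in $\tau$, and the stated bound on $\zeta$ follows. Thus $(X,Y)$ satisfies (6) up to $o(1)$. By Arzelà–Ascoli and Lemma III.1, it converges to the recovery solution for $\tau\le\tau_0$. The same estimate on $\zeta$ and Gronwall's inequality extend the convergence to later times.

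For variations, Proposition IV.3 gives $|\hat Z|\le Ce^\tau+o(1)$ and $|\hat S|\le Ce^{-\tau}$ for $\tau\le\tau_0$. Differentiating (5) shows that $\hat\zeta=O(\varepsilon)$ and that these variations remain locally bounded at later times. Every limit of $(\hat X,\hat Y)$ solves the variational equation of (6).

Suppose the initial variation tends to zero. Then $\hat s(t')\to0$ for each fixed $t'$, because $m$ and $B$ enter (1) with factors that vanish with $\varepsilon$. By (11),
$$|\hat s(t)|\le e^{-\varepsilon t}\big(o(1)+CE(t')\big)+C\varepsilon^5\sigma^{-4}.$$
Letting $\varepsilon\to0$ and then $t'\to\infty$ gives $\hat Y=O(e^{4\tau})$ in the limit. Lemma III.1 now identifies the limit. ∎

To follow a firing solution up to order-one amplitude, put $x=w^Tz$, and write $z=x(v+\eta)$, $s=x^2h$ and $\chi=\sqrt\varepsilon/x=1/X$. Evaluate $G$ at $(v+\eta,h,\chi,x)$ and put $D=w^TG$. Then $\dot x=x^3D$ and

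$$\frac{dh}{d\log x}=\frac{\delta(v+\eta)^4-\chi^2h}{D}-2h,\qquad \frac{d\eta}{d\log x}=\frac{x^{-2}L\eta+QG}{D}-\eta.\tag{12}$$

Let $C_1$ exceed $2\kappa_0^{-1}|QG|$ on the bounded set $h\ge0$, $c^Th\le1/2$, $|\eta|,\chi,x\le1$. Define the compact convex sets
$$\mathcal C_x=\{(h,\eta):\ h\ge0,\ c^Th\le\tfrac12,\ |\eta|\le C_1x^2\}.$$

**Proposition IV.5 (Ignition).** Let $\gamma<1/2$. There are $x_0,X_1>0$ and $\kappa\in(0,2)$ such that the following hold for $X_1\sqrt\varepsilon\le x\le x_0$, with $x>0$.

1. The sets $\mathcal C_x$ are forward invariant under (12), and $1/4\le D\le2$ on them.
2. In a fixed inner product, the Jacobian of (12) on $\mathcal C_x$ has logarithmic norm at most $-\kappa$.
3. The right side of (12) differs from its value at $\varepsilon=0$ by $O(\chi^2)$, and its $(m,B)$-derivative is $O(\chi^2)$.

*Proof.* By (4), $D=1-c^Th+O(x+\chi^2)$ on $\mathcal C_x$. On the face $c^Th=1/2$, the derivative of $c^Th$ is $2\gamma-1+O(x+\chi^2)<0$. On the face $|\eta|=C_1x^2$, the norm of $\eta$ decreases by the choice of $C_1$. The condition $h\ge0$ is preserved. This proves claim 1.

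For $h$, use the coordinates $\bar h=c^Th$ and $h^\perp=h-\bar h\,\delta v^4/\gamma$. At $\eta=0$ and $\chi=x=0$, their derivatives are $\gamma/(1-\bar h)-2\bar h$ and $-2h^\perp$. The $h$-block of the Jacobian therefore has logarithmic norm at most $4\gamma-2+O(x+\chi^2)$.

The $\eta$-block is $x^{-2}L/D+O(1)$. Both off-diagonal blocks are $O(1)$, because $x^{-2}\eta$ is bounded. For small $x_0$ and large $X_1$, the quadratic form of the Jacobian is thus uniformly negative. This proves claim 2. Claim 3 follows from the way $G$ depends on $\chi,m,B$. ∎

**Theorem IV.6 (Collective Spike Limit Cycle).** Let $\gamma<1/2$. System (1) with $\varepsilon=0$ has a solution $(z^*,s^*)$, independent of $(m,B)$, such that $z^*\to0$ as $t\to\pm\infty$ and $z^*/|z^*|\to v/|v|$ as $t\to-\infty$, and such that the following holds.

Let $r>0$, and let $K$ be a compact set of pairs $(m,B)$ for which $(m,w^TB)$ fires. For all sufficiently small $\varepsilon>0$ and all $(m,B)\in K$:

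1. System (1) has an exponentially stable limit cycle that attracts every solution starting in $\Omega_r$.
2. If $T$ is its period and the phase is chosen suitably, then
$$\max_{|t|\le T/2}\big|z(t)-\operatorname{sgn}(\beta)\,z^*(t)\big|=o(1).$$
3. The period satisfies
$$\varepsilon T=\log(1/\varepsilon)+\log\big(c^Ts^*(+\infty)\big)+\Theta(m,\beta)+o(1),$$
and the gradient of the remainder with respect to $(m,B)$ is also $o(1)$.

The errors tend to zero as $\varepsilon\to0$, uniformly on $K$.

*Proof.* By symmetry, assume $\beta>0$ on $K$. Let $\Sigma$ be the section $x=x_0$, $(h,\eta)\in\mathcal C_{x_0}$. Decrease $r$ so that $\Sigma\subset\Omega_r$. To prove uniform statements, it suffices to consider arbitrary sequences with $\varepsilon\to0$, convergent $(m,B)$ and arbitrary admissible initial states.

*The spike.* At $\varepsilon=0$, Proposition IV.5 holds for all $x\in(0,x_0]$. As $x\to0$, the images of $\mathcal C_x$ in $\Sigma$ are nested compact sets whose diameters tend to zero. They intersect in one point $q^*$. Let $(z^*,s^*)$ be the solution through $q^*$ at $t=0$. Backward in time, $x\to0$ and $\eta=O(x^2)$. Forward in time, Propositions IV.2 and IV.3 show that $z^*\to0$ exponentially and that $s^*$ has a nonzero finite limit.

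*Every solution reaches $\Sigma$.* Apply Propositions IV.2–IV.4 in turn. Increase $X_1$ so that the limiting recovery solution first crosses $X=X_1$ transversally and with $Y/X^2<1/2$. The network solution then also crosses this level. There $\eta=\zeta/X$, and $G$ in (5) equals $X^3$ times $G$ in (12). The bound on $\zeta$ therefore places $(h,\eta)$ in $\mathcal C_x$. Proposition IV.5 carries the solution to $\Sigma$.

During this last stage, its distance from the orbit $(z^*,s^*)$, measured in $(h,\eta)$ at equal $x$, is $O(X^{-\kappa})$. Since $X=x_0/\sqrt\varepsilon$ on $\Sigma$, the arrival point tends to $q^*$.

*The return map.* For $q\in\Sigma$, let $T(q)$ be the first time after $\varepsilon^{-1/2}$ at which $x=x_0$, and let $P(q)$ be the state at that time. From time $\varepsilon^{-1/2}$ until ignition, $z=o(1)$. So this is the transversal crossing just constructed. Hence $P:\Sigma\to\Sigma$ is smooth and tends uniformly to $q^*$.

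The discharge takes bounded time and starts in a compact set. It therefore produces bounded variations and a bounded $s_0$. By Proposition IV.4, the variations of $(h,\eta)$ on the section $X=X_1$ are bounded. The correction for the crossing time is bounded too, since $\zeta'=O(1)$. By Proposition IV.5, these variations then decay as $X^{-\kappa}$. Consequently

$$D_qP\to0,\qquad D_{(m,B)}P\to0.\tag{13}$$

Since $\Sigma$ is convex, $P$ is a contraction. Its fixed point $q_\varepsilon$ gives the limit cycle, which proves claim 1. Moreover, $q_\varepsilon\to q^*$ and $D_{(m,B)}q_\varepsilon\to0$.

*The waveform.* On bounded time intervals, claim 2 follows from continuous dependence. At large positive times, Proposition IV.3 makes $z$ uniformly small. It stays small through the decision stage. During ignition, $x$ increases with $\dot x\ge x^3/4$, so $z$ is small except within a bounded time of $\Sigma$. This proves claim 2.

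*The period.* Fix a large $X_2\ge X_1$. By Proposition IV.4, the value of $\tau$ at which $X=X_2$ converges to its planar counterpart. Its derivative in $q$ is bounded. Its derivative in $(m,B)$ converges to the planar one, because a parameter change produces only an $O(\varepsilon)$ variation during the discharge. In taking these derivatives, the origin of $\tau$ is held fixed.

The remaining slow time is $\int X^{-2}D^{-1}\,d\log X$. This integral and its variations are $O(X_2^{-2})$, uniformly in $\varepsilon$. Let $X_2\to\infty$ and use Lemma III.2. We obtain
$$\varepsilon T(q)=\log(y_0/\varepsilon)+\Theta+o(1),\qquad \varepsilon D_qT=O(1),\qquad \varepsilon D_{(m,B)}T\to D_{(m,B)}\Theta .$$
On the cycle, $y_0\to c^Ts^*(+\infty)$, by continuous dependence and the tail bound (11). The chain rule and $D_{(m,B)}q_\varepsilon\to0$ now prove claim 3. ∎

The agents therefore spike together, once per period. Each spike begins with the sign pattern of $\beta v$, and its limiting shape does not depend on the size of the input. The next theorem gives two situations in which spiking does not persist.

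**Theorem IV.7 (Absence of Spiking).** Let $r>0$, let $K$ be a compact set of pairs $(m,B)$, and let $\varepsilon>0$ be sufficiently small.

1. If $(m,\beta)$ rests throughout $K$, then one stable equilibrium, with $z=O(\sqrt\varepsilon)$, attracts all of $\Omega_r$.
2. If $\gamma>1/2$, then every solution starting in $\Omega_r$ has $\limsup_{t\to\infty}|z|\le C\sqrt\varepsilon$.

*Proof.* Argue again along sequences, using Propositions IV.2–IV.4.

For claim 1, consider (5) at $\varepsilon=0$ and $\zeta=0$. The vector $S-Y\delta v^4/\gamma$ decays at rate one, so the planar sink is a hyperbolic sink of the $(X,S)$ equations. The implicit function theorem continues it to an equilibrium of (5). Near it, the $(X,S)$-block of the Jacobian is contracting in an adapted inner product. The $\zeta$-block is $L/\varepsilon+O(1)$, and the other blocks are $O(1)$. Thus a ball of radius independent of $\varepsilon$ lies in its basin. By Proposition IV.4, every solution enters this ball.

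For claim 2, take $V$ from Proposition III.6 and consider the compact set $V\le V_0$, $S\ge0$, $|\zeta|\le\zeta_0$. Choose $V_0$ large, then $\zeta_0$ small, and then $\varepsilon$ small. The set is forward invariant under (5), and by Proposition IV.4 it contains the solution at $\tau=\tau_0$. ∎

## V. Locking When $A$ Has a Negative Eigenvalue

A strongly adapted agent has $\mu_i<0$ and opposes the signal it receives. Along a negative eigenvector of $A$, this opposition becomes positive feedback. The resulting activity then maintains the adaptation that causes it.

**Theorem V.1 (Permanent Locking).** Let $A$ be symmetric with a negative eigenvalue. Suppose no minimizer of $z^TAz$ on $[-1/d,1/d]^N$ has a zero entry, and fix $\bar\mu>0$. There are $r,\bar k_s>0$ such that the following holds for all $\varepsilon>0$, $k_s\ge\bar k_s$ and $\mu_0\le\bar\mu$.

Some nonempty open subset of $\Omega$, symmetric under $z\mapsto-z$, is forward invariant for every input with $|b_i(t)|\le1$. On this set, $|z_i|\ge r$ for all $i$.

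*Proof.* Put $V=z^TAz$, $y=Az$ and $\Delta=\sum_i(|y_i|+dz_iy_i)$. On the cube, $\Delta\ge0$. If $\Delta=0$, then $y_i=0$ whenever $|z_i|<1/d$, so $z$ is a critical point of $V$ on its open face. A quadratic function has at most one critical value on each face.

Choose a level $\ell>\min V$ that avoids these finitely many values. Take it close enough to the minimum that $|z_i|\ge r>0$ for all $i$ on $\{V\le\ell\}$. Then $\Delta$ has a positive lower bound on $\{V=\ell\}$.

As $\mu_i\to-\infty$, we have $y_i\tanh(\mu_iy_i+b_i)=-|y_i|+o(1)$, uniformly on the cube and for $|b_i|\le1$. Hence $\dot V=-2\Delta+o(1)$. So there is $\bar s$ such that $\dot V<0$ on $\{V=\ell\}$ whenever all $s_i\ge\bar s$.

If $k_sr^4>\bar s$, then $\dot s_i>0$ whenever $s_i=\bar s$ and $V\le\ell$. The set $\{V<\ell,\ \min_is_i>\bar s\}$ therefore has the required properties. ∎

**Theorem V.2 (Positive Definiteness Is Necessary and Sufficient).** Fix a connected undirected graph and $d,k,\delta>0$. For Lebesgue-almost every choice of edge weights and self-weights whose largest eigenvalue satisfies $k\lambda>d^3/3$, Assumption II.1 holds and the following is true.

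Use the scaling (2), and let $(m,\beta)$ fire or rest. Then these statements are equivalent:

- For every $r>0$ and all sufficiently small $\varepsilon$, one limit cycle or equilibrium attracts all of $\Omega_r$.
- $A$ is positive definite.

*Proof.* We discard the zero sets of finitely many nonzero polynomials in the weights. The first is $\det A$.

The polynomial $\det[e_j,Ae_j,\dots,A^{N-1}e_j]$ is nonzero exactly when the eigenvalues are simple and no eigenvector vanishes at $j$. To see that it is not identically zero, take distinct self-weights and a small weight $\alpha$ on each edge of a spanning tree. The eigenvector near $e_i$ then has a $j$th entry of exact order $\alpha^n$, where $n$ is the tree distance from $i$ to $j$. Thus Assumption II.1 holds almost everywhere.

Suppose $A$ has a negative eigenvalue, and let $z$ minimize $z^TAz$ on the cube. By homogeneity, the set $I$ of indices with $|z_i|=1/d$ is nonempty. On its complement $J$, we have $A_{JJ}z_J=-A_{JI}z_I$. For each $I$, each sign choice for $z_I$ and each $j\in J$, consider the polynomials
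$$\det A_{JJ}\qquad\text{and}\qquad\big(\operatorname{adj}(A_{JJ})A_{JI}z_I\big)_j .$$
Neither vanishes identically: take unit self-weights, small weights on a shortest path from $j$ to $I$, and zero weights elsewhere. So, almost everywhere, no minimizer has a zero entry.

If $A$ is positive definite, apply Theorems IV.6 and IV.7. Otherwise $A$ has a negative eigenvalue. For small $\varepsilon$, Theorem V.1 then gives solutions locked in opposite sign patterns, and these cannot approach the same orbit. ∎

For example, take two agents with unit self-weights and mutual weight $\alpha>0$. For $\alpha<1$, case (U) applies. For $\alpha>1$, the minimizers are $\pm(1,-1)/d$. Stronger cooperation thus allows the two agents to lock into permanent disagreement.

## VI. Tunability of the Collective Threshold and Frequency Encoding

Combining Sections III and IV gives explicit design rules.

**Theorem VI.1 (Threshold and Monotone Encoding).** Suppose Assumptions II.1 and II.2 hold, with the scaling (2), $\gamma<1/2$ and $m>-1/(4\gamma)$. Fix $r>0$. Each statement below holds for small $\varepsilon$, uniformly on compact subsets of its parameter range.

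1. If $m<0$, condition (10) holds and $|w^TB|<\beta^*(m)$, then one equilibrium attracts all of $\Omega_r$.
2. If $\beta^*(m)<|w^TB|<\bar\beta$, then one collective spike limit cycle attracts all of $\Omega_r$. Its direction is the sign of $w^Tb$. Its frequency $f=1/T$ satisfies
$$b^T\nabla_bf>0,\qquad \frac{\partial f}{\partial\mu_0}>0,\qquad \operatorname{sgn}(\beta w_i)\frac{\partial f}{\partial b_i}>0\quad\text{for all }i .$$
Moreover, $(\partial f/\partial b_i)/(\partial f/\partial b_j)\to w_i/w_j$ as $\varepsilon\to0$.

*Proof.* Claim 1 follows from Proposition III.5 and Theorem IV.7. For claim 2, Proposition III.3 allows us to apply Theorem IV.6. It gives $\varepsilon\nabla_BT\to w\,\partial_\beta\Theta$ and $\varepsilon\,\partial_mT\to\partial_m\Theta$. Proposition III.4 determines the signs. ∎

**Remark VI.2.** In claim 2, the neutral state is attracted to the cycle as well. The solution of (6) from $(0,0)$ satisfies (9) at small positive times, so it blows up as in Proposition III.3. The decision and ignition estimates then carry the network to $\Sigma$. Some initial states must still be excluded, since Brouwer's theorem gives an equilibrium in $\Omega$.

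When (10) holds and $\beta^*<\bar\beta$, the collective threshold is, to leading order, the pair of hyperplanes $w^Tb=\pm\varepsilon^{3/2}\beta^*(m)$. Raising the basal sensitivity lowers the threshold, since $d\beta^*/dm=-X_f$.

The encoding range is substantial. Because $X_f^2\le1/(10\gamma)$, we have $\beta^*\le|m|X_f<0.08\,\gamma^{-3/2}$. So the range is nonempty for every admissible $m$ when $\gamma\le0.49$. At $m=0$, the upper Hopf point of (6) solves $3X^2-\gamma X^4=1$ and has $\beta<6\sqrt3\,\gamma^{-3/2}$. The range therefore covers at least the fraction $0.86(1-2\gamma)$ of the inputs between zero and that point.

By Theorems IV.7 and VI.1, the value $\gamma=1/2$ separates networks that can sustain order-one spikes from those that cannot, for initial states in $\Omega_r$ and the scaling (2). By (3), the condition $\gamma<1/2$ reads
$$k\lambda-\frac{d^3}{3}>\sqrt{2\varepsilon k_s\lambda\,\mathcal I},\qquad \mathcal I=\frac{w^Tv^5}{(w^Tv^3)^2}.$$
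The Cauchy–Schwarz inequality gives $\mathcal I\ge1$, with equality exactly when all $|v_i|$ are equal. A network with a localized leading eigenvector thus needs more positive feedback to spike. The two parameter sets in [1] give $\gamma\approx0.15$ and $\gamma\approx0.41$.

## VII. Discussion

In the regime studied here, three spectral properties govern a distributed S-NOD controller. For generic undirected networks, the smallest eigenvalue decides whether past decisions can be forgotten. The leading left eigenvector weights the evidence. The localization of the leading eigenvector sets the feedback needed for a spike. The proof also shows that the network is agile: whatever its state in $\Omega_r$ when a firing input is applied, the first spike after the initial discharge already has the sign of $w^Tb$.

The convergence results are asymptotic. The admissible size of $\varepsilon$ depends on the network, on $r$ and on the parameter set, and it is not computed. In particular, we do not claim that the values simulated in [1] are small enough. The sign pattern of $\beta v$ is proved at spike onset only, and monotone encoding is not proved for $|\beta|\ge\bar\beta$. Natural next steps are to treat sensitivities well above critical and multiple options, where the leading eigenvalue need not be simple.
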